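\documentclass[letterpaper,11pt]{article}
\usepackage{times,fullpage,amsmath,amssymb,amsthm,hyperref}
\allowdisplaybreaks
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\obs}{{\cal I}'}
\newcommand{\ch}{{\cal P}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\cost}{cost}

\title{Exact Localization of Multiple Diffusion Sources\\ in Randomly Perturbed Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Guarantees for exactly locating the sources of an epidemic from a snapshot have relied on special topologies, such as trees and Erd\H os--R\'enyi graphs. This paper allows any topology, at the price of a small random perturbation. An adversary fixes a network on $n$ nodes, any set of sources, and a heterogeneous SIR diffusion with infection probabilities at least $q$ and report probabilities at least $\theta$. Unmarked random edges of average degree $\mu$ are then added, and the diffusion runs. For each fixed $\delta>0$ we give a polynomial-time algorithm, Fractional-Jordan-Cover (FJC), which needs to know $q\theta$ and either the duration or the number of sources up to a factor $\log n$. Suppose $\mu q\theta\ge C(\delta)\log n$. Then with high probability, whenever at most $(1-\delta)q\theta n$ nodes report, FJC returns all the sources and the infection time of every node infected before the last time slot. Both conditions are tight in the worst case for $\mu\le n^{1/3}$. For fixed $q<1$ and $\theta$, every algorithm fails on some instances with $(1+o(1))q\theta n$ reports. For $q\theta\ge n^{-1/3}$, every algorithm fails on some instances with $o(q\theta n)$ reports if $\mu q\theta\le(\log n)/20$.
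\end{abstract}

\section{Introduction}
When a disease, a rumor or a piece of malware is noticed, it has usually been spreading for some time, possibly from several origins, and only some of its victims are known. Diffusion source localization asks for the origins, given the network and this one partial snapshot.

Zhu, Chen and Ying \cite{ZCY} gave the first guarantee for locating multiple sources on networks with cycles. Their Optimal-Jordan-Cover (OJC) algorithm searches for $m$ nodes that reach all observed infections in the fewest hops. Consider the Erd\H os--R\'enyi (ER) graph with $n$ nodes and average degree $\mu$, and let $q$ and $\theta$ be lower bounds on the infection and report probabilities. Their main conditions for OJC to find all sources are that $m$ is constant, that $\mu q\theta=\Omega(\log n)$, and that the duration is below $\frac23\frac{\log n}{\log\mu}$. Thus the diffusion may be heterogeneous, but the network must be homogeneous. Real networks have hubs, communities and many short cycles, and an analysis based on nearly tree-like neighborhoods does not apply to them.

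We show that the network, like the diffusion, only needs to satisfy a lower bound. Our setting differs from that of \cite{ZCY} in three ways.
\begin{itemize}
\item {\em Perturbed arbitrary networks versus ER graphs:} The network is the union of an arbitrary host graph and an ER graph. The algorithm is not told which edges are random, and they may be a vanishing fraction of the edges at every node. The model includes small-world networks obtained by adding random shortcuts to any base graph. It also includes every random graph with independent edges of probability at least $\mu/n$.
\item {\em Any number of sources versus a constant number:} The number $m$ may grow with $n$, and the sources may be placed adversarially in the host. The running time is bounded by a polynomial in $n$ that does not depend on $m$.
\item {\em The history versus the sources:} We recover the infection time of every node infected before the last slot, including nodes that never report.
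\end{itemize}

Our results are as follows.
\begin{itemize}
\item[(1)] We propose Fractional-Jordan-Cover (FJC). It builds an envelope around the outbreak and then solves $O(\log^2n)$ linear programs (Theorem \ref{thm:time}). Besides the network and the snapshot, it uses $q\theta$ and either the duration or an estimate of $m$ within a factor $\log n$.
\item[(2)] Suppose $\mu q\theta\ge C_0(\delta)\log n$, and the host, the sources and the diffusion parameters are fixed before the random edges are drawn. Outside an event of probability $1/n$, FJC is exact whenever at most $(1-\delta)q\theta n$ nodes report (Theorem \ref{thm:main}). For the empty host with fixed $q$, $\theta$ and $m$, this replaces the constant $\frac23$ by $1$.
\item[(3)] In the worst case over instances, the threshold $q\theta n$ is sharp, including its leading constant, and the order $\log n$ is necessary (Theorem \ref{thm:imp}). These statements assume $\mu\le n^{1/3}$. The first is for fixed $q<1$ and $\theta$, and the second is for $q\theta\ge n^{-1/3}$.
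\end{itemize}

\subsection{Related Work}
The theory began on trees, with the rumor centrality of Shah and Zaman \cite{SZ} and the Jordan infection center of Zhu and Ying \cite{ZY13}. Both were extended to multiple sources \cite{LTL,CZY}. The thresholds of \cite{BHKKR} for trees carry over to sparse random graphs for durations $o(\log n)$. The results closest to ours are the exact recovery theorems on ER graphs in \cite{ZY15} (one source, complete snapshot) and \cite{ZCY}. A recent survey is \cite{survey}.

The guarantees known for general graphs are of other kinds. Nguyen et al.\ \cite{NGMD} approximate an objective that measures the fit to the snapshot, and show that it is hard to approximate well. Dawkins, Li and Xu \cite{DLX} construct confidence sets for a single source. Qiu et al.\ \cite{QWY} estimate histories by sampling, and prove that approximating the likelihood of a snapshot is NP-hard. We know of no earlier exact recovery theorem that allows an arbitrary host graph.

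Our network model is the randomly perturbed graph of \cite{BFM}, in the spirit of smoothed analysis \cite{ST}. Several ideas in the proofs come from other areas. Linear programming decoders \cite{MM} and tests that contain exactly one defective \cite{ABJ} are standard in group testing. Reweighting a semi-random graph to restore its spectrum follows Cheng and Ge \cite{CG}. The stability argument in Appendix \ref{app:env} adapts the analysis of private set cover by Gupta et al.\ \cite{GLMRT}. The multiscale argument in Appendix \ref{app:priv} was suggested by the converse for multilevel diversity coding \cite{YZ}.

\section{Problem Formulation}
Let $V$ be a set of $n$ nodes, let $q,\theta\in(0,1]$, and put $\kappa=q\theta$. An \emph{instance} consists of
\begin{itemize}
\item an undirected host graph $h$ on $V$, a set ${\cal S}$ of $m\ge1$ sources, and a duration $t\ge1$;
\item infection probabilities $q_{vu}\in[q,1]$ for all pairs of nodes, recovery probabilities $r_v\in[0,1]$, and report probabilities $\theta_v\in[\theta,1]$.
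\end{itemize}
After the instance is fixed, an ER graph $R$ with wiring probability $p=\mu/n$ is drawn on $V$. The network is $g=h\cup R$.

The diffusion is the heterogeneous susceptible-infected-recovered (SIR) process of \cite{ZCY}. Initially only the sources are infected. In each slot $1,\dots,t$, every node $v$ that is infected at the start of the slot makes an attempt on each susceptible neighbor $u$, which succeeds with probability $q_{vu}$. After its attempts, $v$ recovers with probability $r_v$. Each node $v$ also has a \emph{report coin}, which succeeds with probability $\theta_v$. All these trials are independent. The cases $r_v\equiv0$ and $r_v\equiv1$ are the SI and independent cascade models.

Let $I_j$ be the set of nodes that are infected or recovered at the end of slot $j$, with $I_0={\cal S}$ and $I_{-1}=\emptyset$. Let $F_j=I_j\setminus I_{j-1}$. The snapshot $\obs$ is the set of nodes in $I_t$ whose report coins succeed. Given $g$ and $\obs$, we want to find the \emph{history} $(I_0,\dots,I_{t-1})$.

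We write $N[v]$ for the set consisting of $v$ and its neighbors in $g$, and $N[X]=\bigcup_{v\in X}N[v]$. For disjoint sets, $e(X,Y)$ is the number of edges between them. For a nonnegative vector $x$, we write $x(Y)=\sum_{v\in Y}x_v$, and $|x|$ is the sum of all its entries. Vectors indexed by a subset of $V$ are extended by zero. The all-ones matrix is $J$, the spectral norm is $\|\cdot\|$, and logarithms are natural.

\section{Algorithms}
Fix $\delta\in(0,1)$ and set
\[
\eta=\delta/100,\qquad \ell=\lceil\log n\rceil,\qquad A=\lceil4\eta^{-2}\log n\rceil .
\]
A Jordan cover of radius $\tau$ gives a chain of $\tau$ sets, each covering the next within one hop, the last of which covers $\obs$. We relax these sets to vectors $x_0,\dots,x_{\tau-1}\in[0,1]^V$. For a set $D\subseteq V$ and a budget $B\ge0$, the program LP$(\tau,D,B)$ is
\begin{align*}
\text{minimize}\quad&\cost(x)=\sum_{j=0}^{\tau-1}\ell^{\tau-1-j}|x_j|\\
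\text{subject to}\quad&x_{j,u}\le x_{j+1,u}\le x_j(N[u])&&(u\in V,\ 0\le j\le\tau-2),\\
&x_{\tau-1}(N[u])\ge1&&(u\in\obs),\\
&\sum_{u\notin D}x_{\tau-1}(N[u])\le B .
\end{align*}
Without the last constraint, a few uninfected hubs could cover the snapshot cheaply. The constraint limits coverage outside $D$, which we call the \emph{envelope}. We need an envelope that contains $N[I_{t-1}]$ and still misses a constant fraction of the nodes. FJC finds the envelope and the history together.

\medskip
\noindent{\bf The Fractional Jordan Cover (FJC) Algorithm}

\noindent The input is $g$, $\obs$, $\kappa$, and either $t$ or an upper bound $\bar m$ on the number of sources.
\begin{itemize}
\item {\bf Step 1: Envelope Selection.}
\begin{itemize}
\item[(a)] There is one round for each $i\ge0$ such that $s_i=(1-\eta)^i\kappa n$ is at least $A/\eta^2$. Put $\alpha_i=A/s_i$, so that $\sum_i\alpha_i\le\eta$. Independently give each node the label $i$ with probability $\alpha_i$, and no label with the remaining probability. Let $T_i$ be the set of nodes of $\obs$ with label $i$.

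Start with $D=\emptyset$. In round $i=0,1,\dots$, scan all nodes in a fixed order. When $v$ is scanned, let $Y=N[v]\setminus D$, and with probability
\begin{equation}\label{eq:accept}
\min\Big\{1,\ \exp\Big(\eta\big(|T_i\cap Y|-(1-8\eta)\kappa\alpha_i|Y|-2\eta A\big)\Big)\Big\}
\end{equation}
\emph{accept} $v$, that is, add $Y$ to $D$. At the end of the round add $T_i$ to $D$.

\item[(b)] List all $v$ with $|N[v]\setminus D|\le L:=A/(\eta^2\kappa)$. Then add $N[v]$ to $D$ for each listed $v$.

\item[(c)] Consider the matrices $W$ supported on the edges of $g$, with entries in $[0,\kappa/A]$ and row sums at least $1-\eta$. Using only $g$, find one that minimizes $\|W-J/n\|$ to within $1/n$. Add to $D$ every $v$ with $\sum_{u\in\obs}W_{vu}\ge(1-3\eta)\kappa$. Call the resulting set $D_0$.
\end{itemize}

\item {\bf Step 2: Fractional Cover.} For each $\tau=1,\dots,\ell$, start from $D=D_0$ and $B=B_0:=\lfloor\eta n/(12\ell)\rfloor$, and repeat the following. Find an optimal solution $x$ of LP$(\tau,D,B)$, discarding $\tau$ if the program is infeasible. If $B=0$, record $x$ and stop. Otherwise add to $D$ every $u$ with $x_{\tau-1}(N[u])\ge1/(6\ell)$, and replace $B$ by $\lfloor B/2\rfloor$.

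\item {\bf Step 3: Duration Selection.} If $t$ is given, take the solution recorded for $\tau=t$. Otherwise take a recorded solution of least cost among those with $|x_0|\le\bar m$. Return the supports of its layers.
\end{itemize}
The algorithm reports failure if there is no matrix in Step 1(c) or no solution in Step 3.

\begin{thm}\label{thm:time}
For fixed $\delta$, the running time of FJC is bounded by a polynomial in $n$ that does not depend on $m$ or $t$.
\end{thm}
\begin{proof}
As usual, the numerical parameters are rationals of polynomial length. Step 1(a) has $O(\log n)$ rounds, so Steps 1(a) and 1(b) take $O(n^2\log n)$ arithmetic operations. Evaluating (\ref{eq:accept}) to $n$ bits changes the law of the output by an exponentially small amount. Step 1(c) minimizes a Lipschitz convex function over an explicit polytope, which takes polynomial time by the ellipsoid method \cite{GLS}. Step 2 solves $O(\log^2n)$ linear programs, each with $O(n\log n)$ variables and constraints and with integer coefficients of $O(\log^2 n)$ bits.
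\end{proof}

\section{Asymptotic Analysis of FJC}
We first prove that FJC is exact on every perturbed host below the threshold. We then show that the two conditions of this result cannot be relaxed in the worst case.

\subsection{Asymptotic perfect detection on perturbed networks}
\begin{thm}\label{thm:main}
For every $\delta\in(0,1)$ there are $C_0$ and $n_0$ such that the following holds for $n\ge n_0$. Consider any instance, and assume that
\begin{itemize}
\item[(c1):] $\mu q\theta\ge C_0\log n$, and
\item[(c2):] FJC is given $t$, or a number $\bar m$ with $m\le\bar m\le m\log n$.
\end{itemize}
Then
\[
\Pr\Big(|\obs|\le(1-\delta)q\theta n\ \text{ and FJC does not return }(I_0,\dots,I_{t-1})\Big)\le\frac1n .
\]
\end{thm}

\begin{proof}
Here and in the appendices, $C$ denotes constants that depend only on $\delta$ and may change from line to line. The constant $C_0$ is chosen large in terms of them, and $n$ is large. Let $E_0=\{|\obs|\le(1-\delta)\kappa n\}$. We use five more events.
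\begin{itemize}
\item {\bf Expansion of the random edges.} $E_1$: all degrees in $R$ are at least $(1-\eta)\mu$, and the adjacency matrix of $R$, also written $R$, satisfies $\|R-pJ\|\le C\sqrt\mu$.

\item {\bf Untouched nodes.} $E_2$: $|N[I_{t-1}]|\le(1-\eta)n$.

\item {\bf Initial envelope.} $E_3$: $I_{t-1}\cup N[F_{t-1}]\subseteq D_0$ and $|D_0|\le(1-3\eta)n$.

\item {\bf Private children.} $E_4$: for every $j<\min(t,n)$ we have $|F_j|\le Cn/\mu$, and there are sets $\ch(v)\subseteq F_{j+1}\cap\obs$, $v\in F_j$, with two properties. First, $N[u]\cap I_j=\{v\}$ for $u\in\ch(v)$, so the sets are disjoint. Second,
\begin{equation}\label{eq:cover}
|z|\le\frac1{4\ell}\sum_{v\in F_j}\sum_{u\in\ch(v)}\big(z_v-f(N[u])\big)_++\frac{|f|}8+C\frac{|F_j|}n\sum_{u\in U}f(N[u])
\end{equation}
for all nonnegative vectors $z$ on $F_j$ and $f$ on $V\setminus I_j$, and all $U\subseteq V\setminus N[I_j]$ with $|U|\ge\eta n$.

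\item {\bf Failed attempts.} $E_5$: for every $j<\min(t,n)$ and $X\subseteq V$, the set $Y=V\setminus(I_j\cup N[X])$ satisfies
\begin{equation}\label{eq:failed}
q\,e(F_j,Y\setminus I_{j+1})\le2|Y\cap F_{j+1}|+10\ell\,|X\triangle I_j| .
\end{equation}
\end{itemize}
By Lemmas \ref{lem:12}--\ref{lem:5} in the appendices, the probability that $E_0$ holds and one of $E_1,\dots,E_5$ fails is $O(n^{-2})$. Assume that all six events hold. The rest of the proof is deterministic.

\medskip\noindent{\bf (a) The outbreak grows quickly.}
In (\ref{eq:cover}), take $f=0$ and $U=V\setminus N[I_j]$, and let $z$ be the indicator of one node $v$. This gives $|\ch(v)|\ge4\ell$, so $|F_{j+1}|\ge4\ell|F_j|$ for $j<\min(t,n)$. It follows that $t\le\ell$, that $\obs\neq\emptyset$, and that $|I_j|\le2|F_j|$. With $w_j=\ell^{t-1-j}$ we also get
\begin{equation}\label{eq:growth}
w_j|F_j|\le\tfrac14w_{j+1}|F_{j+1}|\quad(j\le t-2),\qquad\sum_{j<t}w_j|F_j|\le\frac{Cn}\mu .
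\end{equation}

\medskip\noindent{\bf (b) The true history is feasible at the start.}
Let $x^*_j$ be the indicator of $I_j$ for $j<t$. For $D\supseteq D_0$ define
\[
\vol(D)=\sum_{u\notin D}|N[u]\cap I_{t-1}|=\sum_{j\le t-2}e(F_j,V\setminus D),
\]
where the equality uses $E_3$. Then $x^*$ is feasible for LP$(t,D,B)$ exactly when $\vol(D)\le B$. For $j\le t-2$, inequality (\ref{eq:failed}) with $X=\emptyset$ gives
\[
q\,e(F_j,V\setminus D_0)\le2|F_{j+1}|+20\ell|F_j|\le7|F_{j+1}| .
\]
Hence $\vol(D_0)\le Cn/(\mu q)\le B_0$ by (c1). In particular $|N[I_{t-1}]\setminus D_0|\le\eta n$.

An iteration of Step 2 with budget $B$ adds at most $6\ell B$ nodes to $D$. So for each $\tau$, at most $12\ell B_0\le\eta n$ nodes are added in total. Therefore, for every envelope $D$ that occurs in Step 2, the set $U=V\setminus(D\cup N[I_{t-1}])$ has at least $\eta n$ nodes.

\medskip\noindent{\bf (c) Omitting true nodes requires many false ones.}
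Let $D$ occur in Step 2, let $0\le b<t$, and let $x$ be feasible for LP$(t-b,D,B)$. Number its layers $b,\dots,t-1$, and define
\[
z_j=\sum_{v\in F_j}(1-x_{j,v}),\qquad f_j=x_j(V\setminus I_j),\qquad \hat z=\sum_{j=b}^{t-1}w_jz_j,\qquad\hat f=\sum_{j=b}^{t-1}w_jf_j ,
\]
with $z_t=0$. Apply (\ref{eq:cover}) with $z_v=1-x_{j,v}$, with $f$ the restriction of $x_j$ to $V\setminus I_j$, and with $U$ as in (b). For $u\in\ch(v)$ we have $z_v-f(N[u])=1-x_j(N[u])$. This is at most $1-x_{j+1,u}$ if $j<t-1$, and at most $0$ if $j=t-1$. Also $\sum_{u\in U}f(N[u])\le B$, because $x_j\le x_{t-1}$. Hence
\[
z_j\le\frac{z_{j+1}}{4\ell}+\frac{f_j}8+C\frac{|F_j|B}n .
\]
Multiply by $w_j$, sum over $j\ge b$, and use (\ref{eq:growth}). The first terms on the right sum to at most $\hat z/4$, so
\begin{equation}\label{eq:key}
\hat z\le\hat f/6+CB/\mu .
\end{equation}
When $b=0$, put $M_j=\sum_{v\in I_j}(1-x_{j,v})$ and $\hat M=\sum_{j<t}w_jM_j$. The layers are increasing, so $M_j\le\sum_{i\le j}z_i$. Since $\sum_{j\ge i}w_j\le2w_i$, we have
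\begin{equation}\label{eq:cost}
\hat M\le2\hat z,\qquad\cost(x)-\cost(x^*)=\hat f-\hat M .
\end{equation}
Note that (\ref{eq:cost}) holds for any increasing sequence of $t$ vectors in $[0,1]^V$, feasible or not.

\medskip\noindent{\bf (d) For $\tau=t$, Step 2 records $x^*$.}
We show by induction that $\vol(D)\le B$ in every iteration. Part (b) is the base case. Suppose $\vol(D)\le B$, and let $x$ be optimal. Since $x^*$ is feasible, (\ref{eq:cost}) and (\ref{eq:key}) give
\begin{equation}\label{eq:err}
\hat f\le\hat M\le2\hat z\le CB/\mu .
\end{equation}
If $B=0$, this says that $x=x^*$.

Let $B\ge1$, let $D'$ be the next envelope, and fix $j\le t-2$. Form a random set $X$ by including each $v$ independently with probability $\min(1,3\ell x_{j,v})$. It has three properties.
\begin{itemize}
\item $\E|X\triangle I_j|\le M_j+3\ell f_j$.
\item For $u\in F_{j+1}$ and $s=x_{j+1,u}$ we have $x_j(N[u])\ge s$. So $\Pr(u\notin N[X])\le e^{-3\ell s}\le1-s+n^{-3}$, by convexity.
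\item For $u\notin D'$ we have $u\notin I_{j+1}$ and $x_j(N[u])<1/(6\ell)$. So $\Pr(u\notin N[X])\ge1/2$.
\end{itemize}
Averaging (\ref{eq:failed}) over $X$ gives
\[
\frac q2\,e(F_j,V\setminus D')\le2(z_{j+1}+n^{-2})+10\ell(M_j+3\ell f_j).
\]
Sum over $j\le t-2$. For these $j$ we have $w_j\ge\ell$, so (\ref{eq:err}) and (c1) yield
\[
\vol(D')\le\frac2q\Big(2\hat z+10\hat M+30\ell\hat f+\frac{2\ell}{n^2}\Big)\le\frac{C\ell B}{\mu q}+\frac{4\ell}{qn^2}\le\frac B4+\frac14\le\frac B2 .
\]
Since $\vol(D')$ is an integer, it is at most $\lfloor B/2\rfloor$. This completes the induction, and proves the theorem when $t$ is given.

\medskip\noindent{\bf (e) Every other duration costs more.}
The solution $x^*$ is eligible in Step 3, since $m\le\bar m$. Let $x$ be recorded for some $\tau\ne t$, with $|x_0|\le\bar m$.

If $\tau>t$, apply (c) with $b=0$ and $B=0$ to the last $t$ layers of $x$. Their cost minus $\cost(x^*)$ is $\hat f-\hat M\ge6\hat z-2\hat z\ge0$. The remaining layers have positive cost, because $\obs\neq\emptyset$ forces every layer to be nonzero.

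If $\tau<t$, apply (c) with $b=t-\tau\ge1$ and $B=0$, which gives $\hat f\ge6\hat z$. Since $\bar m\le m\ell\le|F_b|/4$, we have $z_b\ge\frac34|F_b|>0$. By (\ref{eq:growth}),
\[
\sum_{j<b}w_j|F_j|\le\tfrac13w_b|F_b|\le\hat z/2 .
\]
Prepend $b$ zero layers to $x$. This changes neither the cost nor $\hat f$, and increases $\hat z$ by $\sum_{j<b}w_j|F_j|$. So (\ref{eq:cost}) gives $\cost(x)-\cost(x^*)\ge6\hat z-3\hat z>0$.

In both cases $\cost(x)>\cost(x^*)$, and Step 3 returns $(I_0,\dots,I_{t-1})$.
\end{proof}

We comment on the conditions and on some special cases. Condition (c1) concerns only the random edges, and for fixed $q$ and $\theta$ it asks for $O(\log n)$ of them per node. Each infected node then passes the infection to some nodes at random locations. Inequality (\ref{eq:cover}) says that false nodes can cover these children only by being numerous or by covering much of the untouched network. The objective excludes the first possibility, and the envelope excludes the second.
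\begin{itemize}
\item[(i)] If $m\le\log n$, then $\bar m=\log n$ satisfies (c2). So neither $m$ nor $t$ needs to be known.
\item[(ii)] For the empty host, $\E|I_t|\le m\sum_{j\le t}\mu^j\le2m\mu^t$. So for fixed $q$ and $\theta$, under (c1) and (c2), FJC succeeds with probability tending to one whenever $m\mu^t=o(n)$. For constant $m$ this includes all durations with $\limsup t\log\mu/\log n<1$.
\item[(iii)] The bound is uniform over instances, so the instance may be random, provided it is independent of $R$. A graph with independent edges of unknown probabilities $p_{uv}\ge p$ is obtained by putting each pair in the host with probability $(p_{uv}-p)/(1-p)$.
\end{itemize}

\subsection{Impossibility results}
The next theorem applies to all algorithms, efficient or not, that receive $g$, $\obs$, $\mu$, $q$, $\theta$, $m$ and $t$.

\begin{thm}\label{thm:imp}
Let $\mu\le n^{1/3}$. In each case below, every algorithm has a sequence of instances of the stated form on which it returns ${\cal S}$ with probability tending to zero.
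\begin{itemize}
\item[(i)] $q\in(0,1)$ and $\theta\in(0,1]$ are fixed. The instances have $m=2$, $t=1$, and $|\obs|/(q\theta n)\to1$ in probability.
\item[(ii)] $q\theta\ge n^{-1/3}$ and $\mu q\theta\le(\log n)/20$. The instances have $m=\lfloor\sqrt n\rfloor$, $t=1$, and $|\obs|/(q\theta n)\to0$ in probability.
\end{itemize}
\end{thm}

\begin{proof}
It suffices to construct random instances, independent of $R$, with these properties. Averaging then gives deterministic ones. In both constructions $r_v=0$ and $\theta_v=\theta$, and unspecified infection probabilities equal $q$.

(i) Choose a hub and $\ell$ suspects, and call the other nodes ordinary. In the host, the hub is adjacent to every node, and it infects each suspect with probability one. Each pair of a suspect and an ordinary node is a host edge independently with probability $\epsilon=\ell^{-2}$. The sources are the hub and a uniformly chosen suspect $s$. Let $q'=2q-q^2<1$. If an ordinary node has a host edge to some suspect but none to $s$, the hub infects it with probability $q'$.

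For an ordinary node $u$, let $c_u$ be the set of suspects adjacent to $u$ in $g$, and let $o_u$ indicate that $u\in\obs$. Given $s$, the pairs $(c_u,o_u)$ are independent of each other and of the rest of the data. Neither the law of $c_u$ nor the law of the rest depends on $s$.

If $c_u=\emptyset$, then $o_u$ has mean $\theta q$. Given a nonempty value of $c_u$, all the corresponding edges are host edges with probability at least $1-\ell p/\epsilon$. In that case $u$ is infected with probability exactly $q'$, whether or not $s\in c_u$. So the conditional mean of $o_u$ is within $\ell^3p$ of $\theta q'$.

Replacing this mean by $\theta q'$ defines a reference law that does not depend on $s$. The Kullback--Leibler divergence of Bernoulli$(a)$ from Bernoulli$(b)$ is at most $(a-b)^2/(b(1-b))$. Hence, for every $s$, the divergence of the data from the reference law is $O(n\ell^6p^2)=o(1)$. By Pinsker's inequality, $s$ is found with probability at most $1/\ell+o(1)$. Finally, $\Pr(c_u\neq\emptyset)\le\ell(\epsilon+p)\to0$, so $|\obs|/n\to q\theta$ in probability.

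(ii) The host consists of $m$ disjoint edges, each with infection probability one. One endpoint of each edge, chosen uniformly and independently, is a source. Then $\E|\obs|\le2m+m\mu\kappa=o(\kappa n)$.

Reveal all report coins to the algorithm, and let $\Theta$ be the set of nodes outside the $m$ pairs whose coins succeed. With probability $1-o(1)$ we have $|\Theta|\le2\theta n$. Also reveal, for each $i$, the set $H_i\subseteq\Theta$ of nodes on which the $i$th source made a successful attempt. These data determine $\obs$. Given the coins, the triples consisting of the $i$th source, the edges from the $i$th pair to $\Theta$, and $H_i$ are independent of each other and of all other edges.

Let $d_i$ be the number of edges from the $i$th pair to $\Theta$. Whichever endpoint is the source, $H_i$ is empty with probability at least $(1-q)^{d_i}$. So when $|\Theta|\le2\theta n$, the best guess of the $i$th source is wrong with probability at least
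\[
\tfrac12\E(1-q)^{d_i}=\tfrac12(1-pq)^{2|\Theta|}\ge\tfrac12e^{-8\mu\kappa}\ge\tfrac12n^{-2/5}.
\]
By independence, all sources are found with probability at most $(1-\frac12n^{-2/5})^m+o(1)\to0$.
\end{proof}

\section{Conclusions}
For fixed $q$ and $\theta$, a logarithmic number of random edges per node makes the sources of a heterogeneous SIR diffusion exactly recoverable in polynomial time on any host network. This holds while the fraction of reporting nodes stays a constant factor below $q\theta$, given the duration or a rough count of the sources. For $q<1$ and $\mu\le n^{1/3}$, no algorithm passes this threshold on all instances, although particular hosts may allow later recovery. Our guarantee is asymptotic: the constant $C_0$ in the proof is large, and we have not tested FJC numerically.

\appendix
\section{Proof of $E_1$ and $E_2$}
All appendices assume (c1). In particular $\kappa n\ge\kappa\mu\ge A$. Let $X$ be a sum of independent $[0,1]$-valued variables. Then $\E e^{\lambda X}\le\exp((e^\lambda-1)\E X)$ for every real $\lambda$. Taking $\lambda=\mp\eta$ and using $\eta^2A\ge4\log n$ gives
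\begin{equation}\label{eq:chernoff}
\Pr\big(X<(1-\eta)\E X-\eta A\big)\le n^{-4},\qquad\Pr\big(X>(1+\eta)\E X+\eta A\big)\le n^{-4}.
\end{equation}
Conditioning on ``the first $j$ slots'' means conditioning on the node states up to the end of slot $j$. It reveals no report coins.

\begin{lemma}\label{lem:12}
$\Pr(\bar E_1)=O(n^{-2})$ and $\Pr(E_0\cap\bar E_2)\le n^{-4}$.
\end{lemma}
\begin{proof}
The degree bound follows from the Chernoff bound and a union bound. For the norm we use \cite[Theorem 5.2]{LR}: if the edges of a graph are independent with probabilities at most $d/n$, where $d\ge\log n$, then with probability at least $1-n^{-2}$ its adjacency matrix is within $C\sqrt d$ of its mean in spectral norm, for an absolute constant $C$. We take $d=\mu$ and note that $\|\E R-pJ\|=p\le1$.

For $E_2$, let $Y_j=N[I_j]\setminus N[I_{j-1}]$ for $j<t$. Let $X_j$ count the nodes of $Y_j\cap I_{j+1}$ whose report coins succeed. Condition on $g$, the first $j$ slots, and the report coins of $N[I_{j-1}]$. Each node of $Y_j$ lies in $I_j$ or has a neighbor in $F_j$. So these nodes are counted independently, each with probability at least $\kappa$. Successive conditioning gives
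\[
\E\exp\Big(\eta\sum_{j<t}\big((1-\eta)\kappa|Y_j|-X_j\big)\Big)\le1 .
\]
Since $\sum_jX_j\le|\obs|$, we have $(1-\eta)\kappa|N[I_{t-1}]|\le|\obs|+\eta A$ except with probability $n^{-4}$. On $E_0$ the right side is at most $(1-99\eta)\kappa n$, which implies $E_2$.
\end{proof}

\section{Proof of $E_3$}\label{app:env}
\begin{lemma}\label{lem:3}
$\Pr(E_0\cap E_1\cap\bar E_3)=O(n^{-2})$.
\end{lemma}
\begin{proof}
We discard $O(n\log n)$ events of probability at most $n^{-4}$ each.

To analyze Step 1(a), condition on $g$ and the first $t-1$ slots. The events $\{u\in\obs\}$ are then independent. Call their probabilities $\pi_u$, and note that $\pi_u\ge\kappa$ for $u\in N[F_{t-1}]$. If $\pi(V)>(1-50\eta)\kappa n$, then $E_0$ has conditional probability at most $n^{-4}$ by (\ref{eq:chernoff}). So assume $\pi(V)\le(1-50\eta)\kappa n$.

\medskip\noindent{\bf Stability of a round.}
Condition also on the samples and decisions of the rounds before round $i$. Let $D^-$ be the envelope at the start of round $i$, which contains all earlier samples. The nodes $u\notin D^-$ belong to $T_i$ independently, with probabilities
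\[
\lambda_u=\frac{\alpha_i\pi_u}{1-\pi_u\sum_{i'<i}\alpha_{i'}}\in\Big[\alpha_i\pi_u,\ \frac{\alpha_i\pi_u}{1-\eta}\Big].
\]
Fix a sequence of decisions for round $i$. It determines all the sets $Y$ examined in the round, and those of the accepted nodes are disjoint. Adding a node $u$ to $T_i$ increases no rejection probability. Among the accepted nodes, it changes the acceptance probability of at most one, by a factor of at most $e^\eta$. So it multiplies the likelihood of the sequence by at most $e^\eta$.

By Bayes' rule, given the decisions and the membership of all other nodes, $u$ lies in $T_i$ with probability at most $e^\eta\lambda_u$. Given the decisions, $T_i\setminus D^-$ is therefore stochastically dominated by an independent sample with these probabilities. We have $(1+\eta)e^\eta/(1-\eta)\le1+4\eta$. So by (\ref{eq:chernoff}), any one set $Y\subseteq V\setminus D^-$ that is determined by the decisions satisfies
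\begin{equation}\label{eq:stable}
|T_i\cap Y|\le(1+4\eta)\alpha_i\pi(Y)+\eta A
\end{equation}
except with probability $n^{-4}$.

\medskip\noindent{\bf Step 1(a) nearly covers each $N[v]$ with $v\in F_{t-1}$.}
We claim that $\pi(N[v]\setminus D)\le s_i$ at the start of round $i$, and that $\pi(N[v]\setminus D)\le(1-\eta)s_i$ at its end. The first bound holds for $i=0$, so it suffices to derive the second from the first.

Let $Y^-=N[v]\setminus D^-$, and let $Y\subseteq Y^-$ be the set examined when $v$ is scanned. If $\pi(Y)\le(1-\eta)s_i$, we are done. Otherwise $\pi(Y^-)>(1-\eta)s_i$ and $\pi(Y^-\setminus Y)<\eta s_i$. Apply the lower tail in (\ref{eq:chernoff}) to $|T_i\cap Y^-|$, and apply (\ref{eq:stable}) to $Y^-\setminus Y$. Since $\alpha_is_i=A$,
\[
|T_i\cap Y|\ge(1-\eta)^2A-\eta A-(1+4\eta)\eta A-\eta A\ge(1-6\eta)A .
\]
Also $\kappa\alpha_i|Y|\le\alpha_i\pi(Y)\le A$. So the probability (\ref{eq:accept}) equals one, $v$ is accepted, and the claim follows.

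At the end of Step 1(a) we thus have $\pi(N[v]\setminus D)<A/\eta^2$, and so $|N[v]\setminus D|\le L$. This also holds if there are no rounds. Step 1(b) then ensures $N[F_{t-1}]\subseteq D_0$.

\medskip\noindent{\bf Step 1(a) adds few enough nodes.}
By (\ref{eq:accept}), a scan with $|T_i\cap Y|<(1-8\eta)\kappa\alpha_i|Y|+\eta A$ leads to acceptance with probability at most $n^{-4}$. Discard these events. Let $Y_i$ be the union of the disjoint sets added by acceptances in round $i$. If $Y_i\ne\emptyset$, summing over the acceptances and using (\ref{eq:stable}) gives
\[
(1-8\eta)\kappa\alpha_i|Y_i|+\eta A\le|T_i\cap Y_i|\le(1+4\eta)\alpha_i\pi(Y_i)+\eta A .
\]
Hence $|Y_i|\le(1+14\eta)\pi(Y_i)/\kappa$. The sets $Y_i$ are disjoint, so their total size is at most $(1+14\eta)(1-50\eta)n\le(1-36\eta)n$. By (\ref{eq:chernoff}), at most $2\eta n$ nodes have labels. So $|D|\le(1-34\eta)n$ after Step 1(a).

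\medskip\noindent{\bf Step 1(b) adds at most $\eta n$ nodes.}
On $E_1$, the vector $(pJ-R){\bf 1}_{V\setminus D}$ has squared length at most $C\mu n$. Its entry at each listed node is at least $\eta\mu-L\ge\eta\mu/2$. So at most $Cn/\mu$ nodes are listed, and they add at most $CnL/\mu\le\eta n$ nodes by (c1).

\medskip\noindent{\bf Step 1(c) covers $I_{t-1}$ and adds at most $\eta n$ nodes.}
We now drop the earlier conditioning. On $E_1$ the matrix $R/\mu$ is feasible, so $\|W-J/n\|\le C/\sqrt\mu$. On $E_0$, the vector $(W-J/n){\bf 1}_{\obs}$ has squared length at most $C\kappa n/\mu$. Its entry at each selected node is at least $(\delta-3\eta)\kappa$. So at most $Cn/(\mu\kappa)\le\eta n$ nodes are selected.

Fix $v$ and $j<t$. Condition on $g$ and the first $j$ slots, and suppose $v\in F_j$. Independently for each neighbor $u$ of $v$, with probability at least $\kappa$, the node $u$ lies in $I_{j+1}$ and its report coin succeeds. Such nodes belong to $\obs$. Apply (\ref{eq:chernoff}) with the weights $AW_{vu}/\kappa\in[0,1]$, which depend only on $g$. Except with probability $n^{-4}$,
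\[
\frac A\kappa\sum_{u\in\obs}W_{vu}\ge(1-\eta)^2A-\eta A\ge(1-3\eta)A,
\]
and $v$ is selected. The events $\{v\in F_j\}$ are disjoint for different $j$, so each $v$ contributes at most $n^{-4}$ to the failure probability.

Altogether $I_{t-1}\cup N[F_{t-1}]\subseteq D_0$ and $|D_0|\le(1-32\eta)n$.
\end{proof}

\section{Proof of $E_4$}\label{app:priv}
To prove (\ref{eq:cover}), we round $f$ to a random list of nodes. Entries of $z$ of size $2^{-i}$ call for a list of length $2^i$. A separate union bound at each scale would lose a factor $\log n$ in (c1), so we treat all scales together.

\begin{lemma}\label{lem:4}
$\Pr(E_2\cap\bar E_4)=O(n^{-2})$.
\end{lemma}
\begin{proof}
Fix $j<\min(t,n)$. We show that the failure probability for this $j$ is $O(n^{-3})$. Condition on the first $j$ slots and on all of $R$ except the pairs between $F_j$ and $V\setminus I_j$. Those pairs have played no role so far, so they are still edges of $R$ independently with probability $p$.

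If $(1-p)^{|F_j|}<\eta/2$, then $|V\setminus N[I_j]|$ is dominated by a binomial variable with parameters $n$ and $\eta/2$, and $E_2$ has conditional probability $e^{-\Omega(n)}$. So assume $(1-p)^{|F_j|}\ge\eta/2$. This gives $|F_j|\le Cn/\mu$.

\medskip\noindent{\bf The children.}
Let $Q$ be the set of nodes outside $I_j$ with no neighbor in $I_{j-1}$ and no host neighbor in $F_j$. It is determined by the conditioning and contains $V\setminus N[I_j]$. Using independent uniform variables on $[0,1]$, realize the success of the attempt of $v$ on $u$ in slot $j+1$ as $\{\xi_{vu}\le q_{vu}\}$, and the success of the report coin of $u$ as $\{\xi_u\le\theta_u\}$.

For $v\in F_j$, let $\ch(v)$ consist of those $u\in Q$ whose only $R$-neighbor in $F_j$ is $v$ and for which $\xi_{vu}\le q$ and $\xi_u\le\theta$. Such a node lies in $F_{j+1}\cap\obs$ and satisfies $N[u]\cap I_j=\{v\}$. The nodes of $Q$ behave independently. Each joins at most one of these sets, and joins a given one with probability
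\[
\rho=p\kappa(1-p)^{|F_j|-1},\qquad\text{where}\quad\eta\mu\kappa/2\le\rho n\le\mu\kappa .
\]
By (\ref{eq:chernoff}), all the sets satisfy $|\ch(v)|\le2\mu\kappa$ except with probability $n^{-3}$. Write $\ch(Z)=\bigcup_{v\in Z}\ch(v)$.

\medskip\noindent{\bf One bound for all scales.}
Let $K=\lceil2\log_2n\rceil$ and $\Lambda=(V\setminus I_j)\cup\{*\}$, so $|\Lambda|\le n$. For a list $y$ of elements of $\Lambda$, let $N[y]$ be the union of the sets $N[v]$ over its entries $v\neq*$. The set $N[y]\cap Q$ is determined by the conditioning.

Let $i\le K$, and let $Z_0,\dots,Z_i$ be disjoint subsets of $F_j$. Put $Q_i=Q\setminus\ch(Z_0\cup\dots\cup Z_{i-1})$, and for $y\in\Lambda^{2^i}$ define
\[
\phi_i(y)=\frac\rho2|Z_i|\,|Q_i\setminus N[y]|-|\ch(Z_i)\setminus N[y]| .
\]
Let ${\cal F}_i$ be the $\sigma$-field generated by the sets $\ch(v)$ with $v\in Z_0\cup\dots\cup Z_{i-1}$. Given ${\cal F}_i$, the nodes of $Q_i$ lie in $\ch(Z_i)$ independently, each with probability at least $\rho|Z_i|$. Since $1-e^{-1}\ge\frac12$, we have $\E[e^{\phi_i(y)}\mid{\cal F}_i]\le1$.

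Set $\Psi_0=\phi_0$, and for $y,y'\in\Lambda^{2^{i-1}}$ set
\[
\Psi_i(y,y')=\Psi_{i-1}(y)+\Psi_{i-1}(y')+\phi_i(y,y').
\]
Let $\Gamma_i=\sum_{y\in\Lambda^{2^i}}e^{\Psi_i(y)}$ and $\Gamma_{-1}=\sqrt n$. The function $\Psi_{i-1}$ is ${\cal F}_i$-measurable, so $\E[\Gamma_i\mid{\cal F}_i]\le\Gamma_{i-1}^2$. With $k_i=|Z_0|+\dots+|Z_i|$, Markov's inequality shows that
\begin{equation}\label{eq:gamma}
\Gamma_i\le n^{6k_i}\,\Gamma_{i-1}^2
\end{equation}
fails with probability at most $n^{-6k_i}$. It cannot fail when $k_i=0$, because then $\phi_i\equiv0$. For each $i$, at most $(n(K+1))^k\le n^{2k}$ sequences $Z_0,\dots,Z_i$ have $k_i=k$. So except with probability $n^{-3}$, (\ref{eq:gamma}) holds for all $i\le K$ and all sequences. Iterating it gives
\begin{equation}\label{eq:gammaK}
2^{-K}\log\Gamma_K\le\Big(1+6\sum_{i=0}^K2^{-i}k_i\Big)\log n .
\end{equation}
Fix an outcome for which all these bounds hold.

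\medskip\noindent{\bf Rounding.}
Let $z$, $f$ and $U$ be as in (\ref{eq:cover}). Write $\Delta$ for the double sum there, and put $f_U=\sum_{u\in U}f(N[u])$. Let $a=4\log(16/\eta^2)$. The inequality is homogeneous in $(z,f)$, so we may assume $|z|+a|f|=1$. Take
\[
Z_i=\{v\in F_j:2^{-i-1}<z_v\le2^{-i}\},\qquad\sigma=\sum_{i=0}^K2^{-i}|Z_i| .
\]
Then $|z|-1/n\le\sigma\le2$ and $\sum_i2^{-i}k_i\le2\sigma\le4$.

Draw a list $y$ of $2^K$ independent entries, each equal to $v$ with probability $af_v$ and to $*$ with the remaining probability. We always have $\Psi_K(y)\le\log\Gamma_K$. Moreover, $\Psi_K(y)$ is the sum over $i$ of the values of $\phi_i$ on $2^{K-i}$ blocks of length $2^i$. Taking expectations over $y$ and using (\ref{eq:gammaK}), we obtain
\begin{equation}\label{eq:scales}
\sum_{i=0}^K2^{-i}\,\E_y\phi_i\le25\log n .
\end{equation}

A node $u$ is outside the neighborhood of a block of length $2^i$ with probability $(1-af(N[u]))^{2^i}$. This lies between $1-a2^if(N[u])$ and $\exp(-a2^if(N[u]))$. Since $U\subseteq Q_i$, the first terms of the $\phi_i$ contribute to the left side of (\ref{eq:scales}) at least
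\[
\sum_i2^{-i}\frac\rho2|Z_i|\big(|U|-a2^if_U\big)\ge\frac{\eta^2\mu\kappa}4\sigma-\frac{a\mu\kappa}{2n}|F_j|f_U .
\]
For the subtracted terms, consider $v\in Z_i$ and $u\in\ch(v)$. If $f(N[u])\ge z_v/2$, then $u$ contributes at most $2^{-i}e^{-a/4}$. Otherwise it contributes at most $2^{-i}\le4(z_v-f(N[u]))_+$. So the subtracted terms total at most
\[
4\Delta+2\mu\kappa e^{-a/4}\sigma=4\Delta+\eta^2\mu\kappa\sigma/8 .
\]
Substituting both estimates in (\ref{eq:scales}) and dividing by $\eta^2\mu\kappa/8$ gives
\[
|z|\le\frac{32\Delta}{\eta^2\mu\kappa}+\frac{4a}{\eta^2}\frac{|F_j|}nf_U+\epsilon,\qquad\epsilon=\frac{200}{\eta^2C_0}+\frac1n .
\]
For large $C_0$ and $n$ we have $\epsilon\le1/(16a)$. Hence $\epsilon=\epsilon(|z|+a|f|)\le|z|/2+|f|/16$. Rearranging and using $64/(\eta^2\mu\kappa)\le1/(4\ell)$ gives (\ref{eq:cover}).
\end{proof}

\section{Proof of $E_5$}
\begin{lemma}\label{lem:5}
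$\Pr(\bar E_5)=O(n^{-3})$.
\end{lemma}
\begin{proof}
Fix $j<\min(t,n)$, and condition on $g$ and the first $j$ slots. Fix $X$ and let $k=|X\triangle I_j|$. If $k=0$, then $F_j$ has no neighbor in $Y$, and (\ref{eq:failed}) holds. So let $k\ge1$.

The nodes $u\in Y$ escape infection in slot $j+1$ independently. If $u$ has $d_u$ neighbors in $F_j$, its escape probability $\beta_u$ is at most $e^{-qd_u}$. Therefore
\[
\E\exp\Big(\frac{qd_u}2{\bf 1}_{\{u\notin I_{j+1}\}}-{\bf 1}_{\{u\in I_{j+1}\}}\Big)\le\sqrt{\beta_u}+\frac{1-\beta_u}2\le1 .
\]
Multiplying over $u\in Y$ and applying Markov's inequality shows that (\ref{eq:failed}) fails with probability at most $e^{-5\ell k}\le n^{-5k}$. At most $n^k$ sets $X$ have $|X\triangle I_j|=k$. Summing over $k\ge1$ and over the at most $n$ values of $j$ proves the lemma.
\end{proof}

\end{document}
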